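\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\myS}{\mathsf{S}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\DMC}{\mathrm{D}^{\mathrm{MC}}}
\newcommand{\DROC}{\mathrm{D}^{\mathrm{ROC}}}

\title{Crossing Points of ROC and Murphy Curves: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Murphy curves and receiver operating characteristic (ROC) curves are standard
tools for comparing probability forecasts of a binary event. Dimitriadis,
Gneiting, Jordan, and Vogel proved that two calibrated forecasts cross equally
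often in the two displays, and less often than their distribution functions do.
We give a short, self-contained proof of this theorem. Up to a change of
coordinates, each type of curve is the upper envelope of a family of straight
lines determined by the other, and a comparison of slopes shows that passing to
envelopes cannot create crossing points. The argument imposes no regularity
conditions, and it covers infinitely many crossing points at no extra cost.
\end{abstract}

\section{Introduction} \label{sec:introduction}

When two probability forecasts compete, it is rare that one of them serves every
user best. Murphy curves \citep{Ehm2016} show how the ranking varies with the
user's costs, and receiver operating characteristic (ROC) curves show how it
varies along the trade-off between hits and false alarms. In either display, a
crossing point marks a reversal of the ranking.

The main theoretical result of \citet[Theorem 2]{Dimitriadis2023} states that,
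for calibrated forecasts, the two displays exhibit equally many reversals, and
at most $n-1$ if the cumulative distribution functions (CDFs) of the forecasts
cross $n \geq 1$ times. Their proof first represents the differences between the
curves as integrals of CDFs and of quantile functions, using integration by
parts and substitution for Lebesgue--Stieltjes integrals. It then pairs the
intervals between crossings of the CDFs with those between crossings of the
quantile functions, and follows both integrals through the resulting blocks.
\citet{Delong2026} have extended the result to Lorenz curves of real-valued
predictors.

Here we replace this construction by a single rule: \emph{pass from one display
to the other by following whichever forecast is better}. The rule preserves the
winner, and it preserves the order of any two points with different winners.
Since it works in both directions, the numbers of crossing points agree.

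Much of what we use is familiar. The duality between points in ROC space and
lines in cost space has been studied by \citet{Drummond2006} and
\citet{Reid2011}. In the form needed here, it is the conjugacy of integrated
CDFs and integrated quantile functions, which \citet{Ogryczak2002} and
\citet{Gushchin2017} apply to curves that do not cross. Our contribution is the
observation that conjugacy controls any number of crossings, for an elementary
reason that is isolated in Lemma \ref{lem:envelope}. We know of no earlier
statement of this lemma, though it may well be folklore.

Section \ref{sec:curves} defines the curves, Section \ref{sec:envelopes}
explains and illustrates the idea, and Section \ref{sec:discussion} compares it
with earlier work. The complete proof, which invokes none of the cited results,
is in Appendix \ref{app:proofs}.

\section{Calibration makes Murphy curves and ROC curves conjugate}
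\label{sec:curves}

We adopt the setting of \citet{Dimitriadis2023}. A forecast $X \in [0,1]$ and an
outcome $Y \in \{0,1\}$ are random variables under a probability measure $\Q$,
with $\pi_0 = \Q(Y=0) \in (0,1)$ and $\pi_1 = 1 - \pi_0$. The forecast has CDF
$F$, and it is \emph{calibrated} if $\E[Y \mid X] = X$ almost surely. Quantities
that belong to competing forecasts $X_1$ and $X_2$ carry the respective
subscript.

\subsection{Murphy curves} \label{sec:Murphy}

The Murphy curve plots the expectation of the elementary score
\[
\myS_\theta(X,Y) = 2\theta \, \one(X > \theta, Y = 0)
 + 2(1-\theta) \, \one(X < \theta, Y = 1)
 + 2\theta(1-\theta) \, \one(X = \theta)
\]
against $\theta \in [0,1]$. The \emph{Murphy curve difference} is
\[
\DMC(\theta) = \tfrac12 \, \E \, \myS_\theta(X_1,Y)
             - \tfrac12 \, \E \, \myS_\theta(X_2,Y).
\]
It vanishes at $\theta = 0$ and $\theta = 1$, where the score is identically
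zero.

\subsection{ROC curves} \label{sec:ROC}

The ROC curve consists of the points
$(\Q(X > t \mid Y=0), \, \Q(X > t \mid Y=1))$, indexed by $c = F(t)$, with
linear interpolation across the jumps of $F$. This way of indexing goes back to
\citet{HernandezOrallo2013}.

To write out the interpolation, say that $t \in [0,1]$ and $c \in [0,1]$
\emph{match} if $F(t-) \leq c \leq F(t)$. Every $t$ has a match, namely $F(t)$,
and so does every $c$, namely the least $t \in [0,1]$ with $F(t) \geq c$. For a
matching pair, let
\begin{equation} \label{eq:W}
W = \one(X < t) + \lambda \, \one(X = t),
\quad \text{with $\lambda \in [0,1]$ such that } \E W = c.
\end{equation}
We think of $W$ as the probability of withholding an alarm. It depends on $c$
only, for if $t < t'$ both match $c$, then $F(t) = c = F(t'-)$ and both versions
equal $\one(X \leq t)$ almost surely. With $L(c) = \E[WY]$ denoting the
probability of a missed event, the point at index $c$ is
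\[
\ROC(c) = \big( \E[1-W \mid Y=0], \; \E[1-W \mid Y=1] \big)
 = \Big( 1 - \frac{c - L(c)}{\pi_0}, \; 1 - \frac{L(c)}{\pi_1} \Big).
\]
\citet{Dimitriadis2023} define the \emph{ROC curve difference} as the scalar
factor in $\ROC_1(c) - \ROC_2(c) = (1/\pi_0, -1/\pi_1) \, \DROC(c)$. Thus,
\begin{equation} \label{eq:DROC}
\DROC = L_1 - L_2 .
\end{equation}

Under calibration, the Murphy curve is determined by
$G(\theta) = \E(\theta - X)_+$, just as the ROC curve is determined by $L$. The
link between the two functions is classical, and is proved in Lemma
\ref{lem:conjugate}.

\begin{fact} \label{fact:conjugate}
For a calibrated forecast, $G$ is the upper envelope of the lines
$\theta \mapsto \theta c - L(c)$, and $L$ is the upper envelope of the lines
$c \mapsto \theta c - G(\theta)$.
\end{fact}

\section{Upper envelopes cannot create crossing points} \label{sec:envelopes}

Imagine one red and one blue line of every slope. As we move from left to right,
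the highest line gets steeper, and it always is the upper one of its parallel
pair. So, whenever the highest line changes color, there is a corresponding
change of color in the list of upper lines, sorted by slope. Lemma
\ref{lem:envelope} makes this precise.

\begin{fact} \label{fact:envelope}
The upper envelopes of two families of lines cross no more often than their
intercepts do, when viewed as functions of the slope.
\end{fact}

By Fact \ref{fact:conjugate}, we may apply Fact \ref{fact:envelope} in both
directions, and so the Murphy curves and the ROC curves cross equally often.

For an idealized example with $\pi_0 = \frac12$, let the calibrated forecast
$X_1$ equal $0$ or $\frac23$ with probabilities $\frac14$ and $\frac34$, and let
the calibrated forecast $X_2$ equal $\frac13$ or $1$ with probabilities
$\frac34$ and $\frac14$. Then $\DMC(\frac13) = -\frac1{12}$ favors $X_1$, and
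$\DMC(\frac23) = \frac1{12}$ favors $X_2$. Following the better forecast leads
to the indices $F_1(\frac13) = \frac14$ and $F_2(\frac23) = \frac34$. They are
in increasing order, and $\DROC(\frac14) = -\frac1{12}$ and
$\DROC(\frac34) = \frac1{12}$ show the same reversal. The choice of forecast
matters, for the worse one would have sent $\theta = \frac13$ to
$F_2(\frac13) = \frac34$, where the sign is wrong.

\section{Discussion} \label{sec:discussion}

We have derived the equality of the numbers of crossing points from one
inequality and one remark about straight lines. The block construction of
\citet{Dimitriadis2023} requires that the quantile functions cross as often as
the CDFs, that the two partitions align, and that the two integrals agree at the
corners of every block, all in the presence of jumps and flat pieces. None of
these steps, and neither of the integral representations, enters our proof of
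the equality. Crossings of the CDFs appear only in the bound $n-1$. For the bound we
retain their idea of integrating between two zeros, but use it on the Murphy
side, where quantile functions are not needed. This comparison refers to the
January 2023 version of their article; we have not examined the proofs in the
journal version or in \citet{Delong2026}.

The individual steps have well known relatives. Inequality \eqref{eq:key} is the
argument behind the lemma of \citet{Neyman1933}, and the comparison of slopes is
the usual proof that subgradients are monotone \citep{Rockafellar1970}. Lemma
\ref{lem:envelope} can be read as an analogue of the variation diminishing
property of the kernel $e^{xy}$ \citep{Karlin1968}, with maxima in place of
integrals.

\appendix

\section*{Appendix}

\section{The crossing point theorem: Formal statement and proof}
\label{app:proofs}

A function $h$ on $[0,1]$ \emph{alternates} at $x_0 < \dots < x_k$ if
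$h(x_j) \, h(x_{j+1}) < 0$ for $0 \leq j < k$. Its \emph{number of sign changes}
$V(h) = V(-h) \in \{0, 1, \dots, \infty\}$ is the supremum of all such
$k$.\footnote{\citet{Dimitriadis2023} count $n$ sign changes if $[0,1]$ splits
into $n+1$ consecutive intervals on which $h$ is in turn nonnegative and
nonpositive, without vanishing identically on any. This is the same count. Given
the intervals, $h$ alternates at one nonzero point from each, and no alternating
sequence visits an interval twice. Conversely, given a longest alternating
sequence, cut at the infimum of the points in $(x_{j-1}, x_j]$ where $h$ has the
sign of $h(x_j)$, and assign the cut point to the right-hand piece if, and only
if, $h$ has that sign there. A value of the wrong sign in any piece would
lengthen the sequence.}

\begin{lemma} \label{lem:conjugate}
Let $X$ be calibrated and $G(\theta) = \E(\theta - X)_+$. Then
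$\frac12 \, \E \, \myS_\theta(X,Y) = \theta \pi_0 - G(\theta)$, and
\begin{equation} \label{eq:conjugate}
G(\theta) = \max_{c \in [0,1]} \big( \theta c - L(c) \big), \qquad
L(c) = \max_{\theta \in [0,1]} \big( \theta c - G(\theta) \big)
\end{equation}
for $\theta, c \in [0,1]$.
\end{lemma}

\begin{proof}
Given $X$, the conditional mean of $\frac12 \myS_\theta(X,Y)$ is $\theta(1-X)$
if $X \geq \theta$, and $(1-\theta)X$ otherwise. In both cases it equals
$\theta(1-X) - (\theta - X)_+$, and the first claim follows on taking
expectations.

Let $t$ and $c$ match, with $W$ as in \eqref{eq:W}. Calibration gives
$L(c) = \E[WX]$. As $0 \leq W \leq 1$,
\begin{equation} \label{eq:key}
\theta c - L(c) = \E[W(\theta - X)] \leq \E(\theta - X)_+ = G(\theta)
\end{equation}
for all $\theta$, with equality at $\theta = t$. Since every $t$ and every $c$
has a match, \eqref{eq:conjugate} follows.
\end{proof}

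\begin{lemma} \label{lem:envelope}
Let $f_1, f_2, g_1, g_2$ be real-valued functions on $[0,1]$ such that
$f_i(x) = \max_{y \in [0,1]} (xy - g_i(y))$ for all $x$ and $i = 1, 2$. Then
$V(f_1 - f_2) \leq V(g_2 - g_1)$.
\end{lemma}

\begin{proof}
Let $f_1 - f_2$ alternate at $x_0 < \dots < x_k$, and let family $i$ consist of
the lines $x \mapsto xy - g_i(y)$. Among the lines of both families, choose one
that is highest at $x_j$. Call it $\ell_j$ and its slope $y_j$. It belongs to
the family with the larger value of $f_i(x_j)$, and at $x_j$ it lies strictly
above every line of the other family.

The other family contains a line parallel to $\ell_j$, so $g_2(y_j) - g_1(y_j)$
has the sign of $f_1(x_j) - f_2(x_j)$. Furthermore, $\ell_j$ and $\ell_{j+1}$
come from different families, so $\ell_{j+1} - \ell_j$ is negative at $x_j$ and
positive at $x_{j+1}$, and its slope $y_{j+1} - y_j$ is positive. Hence
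$g_2 - g_1$ alternates at $y_0 < \dots < y_k$.
\end{proof}

We can now prove Theorem 2 of \citet{Dimitriadis2023}, with no finiteness
condition in part (b).

\begin{theorem} \label{thm:crossing}
Let $X_1$ and $X_2$ be calibrated forecasts, with CDFs $F_1$ and $F_2$, of a
binary outcome $Y$ that satisfies $0 < \Q(Y=0) < 1$.
\begin{enumerate}
\item[(a)] If $V(F_1 - F_2) = n$, where $1 \leq n < \infty$, then
$V(\DROC) \leq n - 1$.
\item[(b)] In all cases, $V(\DMC) = V(\DROC)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\DMC = G_2 - G_1$ by Lemma \ref{lem:conjugate}, and $\DROC = L_1 - L_2$
by \eqref{eq:DROC}. Applying Lemma \ref{lem:envelope} to each of the formulas in
\eqref{eq:conjugate} gives
\[
V(G_2 - G_1) \leq V(L_1 - L_2) \leq V(G_2 - G_1),
\]
which is part (b).

For part (a), Fubini's theorem gives
$G_i(\theta) = \int_0^\theta F_i(x) \, \mathrm{d}x$, so $\DMC$ is an indefinite
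integral of $F_2 - F_1$. Let $\DMC$ alternate at $\theta_0 < \dots < \theta_k$,
where $k \geq 1$. As $\DMC(0) = \DMC(1) = 0$, its increments over the $k+2$
intervals $(0,\theta_0), (\theta_0,\theta_1), \dots, (\theta_k,1)$ are nonzero
and alternate in sign. Each interval contains a point at which $F_2 - F_1$ has
the sign of the increment, whence $k + 1 \leq n$. By part (b),
$V(\DROC) = V(\DMC) \leq n - 1$.
\end{proof}

\end{document}
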